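# Model Order Weighting at the Scale of the Prediction Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—Singer and Feder showed that a mixture of $M$ sequential linear predictors has total squared error within $8A^2\ln M$ of the best of them on every sequence bounded by $A$. Vovk's algorithm lowers the constant to 2. We remove the boundedness assumption and replace the amplitude $A$ by $\epsilon$, the peak error of a linear predictor chosen with hindsight. A single predictor, given no information about the signal, has excess error $(2+o(1))\epsilon^2\ln M$ for every stable autoregressive model and $(8+o(1))\epsilon^2\ln M$ for every marginally stable one. The $o(1)$ terms vanish as $M$ grows and depend on neither the signal nor its length. The constant 2 is optimal even for the recursive least squares predictors of orders $1,\dots,M$, and the constant 8 is optimal for general predictors. When a bound on the model coefficients is known, a version that solves one small linear program per sample attains the min-max leading constant.

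**Index Terms**—Individual sequences, linear prediction, min-max redundancy, model order, unbounded signals, universal methods.

## I. INTRODUCTION

Linear prediction is most useful when the prediction error is much smaller than the signal, as it is for voiced speech, narrowband interference, and drifting measurements. One would like the cost of not knowing the model order to be correspondingly small.

Let $x[1],x[2],\dots$ be a real sequence, with $x[t]=0$ for $t\le0$. A *sequential predictor* forms $\hat x[t]$ from the samples before time $t$, and its loss is
$$l_n(x,\hat x)=\sum_{t=1}^n(x[t]-\hat x[t])^2 .$$
The recursive least squares (RLS) predictor of order $k$ combines the last $k$ samples using the coefficients that best fit the past. We break ties by minimum norm. For a predictor $\hat x_u$ that competes with $\hat x_1,\dots,\hat x_M$, the *model order redundancy* is
$$\Delta_n=l_n(x,\hat x_u)-\min_{k\le M}l_n(x,\hat x_k).$$
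The main theorem of Singer and Feder [1] states that, given a bound $A$ on $|x[t]|$, an exponentially weighted average achieves
$$\Delta_n\le 8A^2\ln M. \tag{1}$$
They state it for the RLS predictors of orders $1,\dots,M$ and note that it holds for any $M$ predictors. They also remark that the bound would improve if all the predictors were known in advance to have small errors. For a strongly resonant signal, however, the low orders have errors as large as the signal. If the signal grows without bound, (1) does not apply.

To describe a better scale, let $z$ denote the unit delay. A real power series $f(z)=\sum_{j\ge0}f_jz^j$ acts by $(fx)[t]=\sum_jf_jx[t-j]$ and has norm $\|f\|=\sum_j|f_j|$. We call $f$ *monic* if $f_0=1$. A monic filter $a$ defines a sequential predictor and its peak error,
$$\hat x_a[t]=x[t]-(ax)[t],\qquad \epsilon_n(a)=\max_{t\le n}|(ax)[t]| .$$
Let $\mathcal S_q$ be the set of real polynomials
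$$a(z)=\prod_{i=1}^q(1-\rho_iz),\qquad \varrho(a)=\max_i|\rho_i|\le1 .$$
These are the error filters of the stable ($\varrho<1$) and marginally stable ($\varrho=1$) autoregressive models of order at most $q$. The trivial filter gives the amplitude, $\epsilon_n(1)=A_n=\max_{t\le n}|x[t]|$. For other filters in $\mathcal S_q$, the ratio $A_n/\epsilon_n(a)$ can grow as fast as $n^q$.

We show that $\epsilon_n(a)$ can replace $A$ in (1), simultaneously for all such filters of all orders. Section II reviews earlier work. Section III gives the predictor, its guarantee, and the converse bounds. Section IV gives an inexpensive version, Section V gives examples, and Section VI states what remains open.

## II. AN OVERVIEW OF MIXTURE PREDICTION

For sequences with a known bound $A$, Vovk's aggregating algorithm [2] achieves $\Delta_n\le2A^2\ln M$. Haussler, Kivinen, and Warmuth [3] showed that this constant is optimal for arbitrary predictors. Their converse does not cover the RLS predictors, which are tied to the data and to one another.

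Later work removed the need to know $A$. Gerchinovitz [4] and Mayo, Hadiji, and van Erven [5] adapt to the running amplitude by clipping, and their bounds scale with $A_n^2$. Korotin, V'yugin, and Burnaev [6] obtain
$$\Delta_n\le4(2\ln M+1)\max_{t\le n,\,k\le M}(x[t]-\hat x_k[t])^2,$$
which scales with the error of the *worst* predictor. All of these bounds can grow polynomially in $n$ while $\epsilon_n(a)$ stays bounded.

Another approach centers the computation on a *reference* prediction, or hint. Jacobsen and Cutkosky [7] clip predictions to a range around a supplied reference and obtain bounds in terms of its peak error. Pai and Zheng [8] build references with bounded error for marginally stable systems that are known or have real eigenvalues. Their paper, like that of Ghai *et al.* [9], concerns the cost of learning coefficients, which grows with $n$. Our subject is the cost of choosing among $M$ predictors, which does not.

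Several of our tools come from earlier work. Lemma 1 is Vovk's algorithm with the clipping of [4], [5], [7], and we do not claim it as new. Lemma 2 compares two filters through the commutativity of convolution, a device used in adaptive denoising by Juditsky and Nemirovski [10]. Lemma 3 is related to the observation in [9] that a marginally stable state is a small combination of past states. Its polynomial with square exponents follows a construction in [11]. The contribution here is a redundancy bound at the scale $\epsilon_n(a)$ that needs no model information and has the optimal leading constants.

## III. MAIN RESULTS

The universal predictor is built from two operations.

*Mixing about a reference.* Take finitely or countably many predictors $\hat x_k$, positive weights $p_k$ summing to one, and a reference predictor $h$. Put $B_t=\max_{s\le t}|x[s]-h[s]|$, with $B_0=0$. Let $y[t]$ and $f_k[t]$ be $x[t]-h[t]$ and $\hat x_k[t]-h[t]$ clipped to $[-B_{t-1},B_{t-1}]$, and let $\Lambda_k[t]=\sum_{s\le t}(y[s]-f_k[s])^2$. The mixture predicts $h[t]+d[t]$. Here $d[t]=0$ if $B_{t-1}=0$, and otherwise, with $B=B_{t-1}$,
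$$d[t]=\frac B2\ln\frac{P_+}{P_-},\qquad P_\pm=\sum_kp_k\exp\left(-\frac{\Lambda_k[t-1]+(\pm B-f_k[t])^2}{2B^2}\right). \tag{2}$$

*Forming a reference.* A family $\mathcal F$ of monic filters, with penalties $\lambda(a)\ge0$, defines
$$h[t]=\inf_{a\in\mathcal F}\{\hat x_a[t]+\lambda(a)\epsilon_{t-1}(a)\}. \tag{3}$$

We use (3) in two ways. The *global reference* $h_*$ uses $\mathcal F=\bigcup_q\mathcal S_q$ and $\lambda(a)=\lambda_{\deg a}$, where
$$\lambda_0=1.1,\qquad \lambda_q=2^qW(q,0.1)\quad(q\ge1),\qquad W(q,\gamma)=(2q/\gamma)^{c_*q^4},$$
and $c_*\ge1$ is an absolute constant large enough for Lemma 3.

For the *local references*, fix $q,j\ge1$ and cover $\mathcal S_q$ by $N_{q,j}$ subsets, called *cells*, of diameter at most $2^{1-j}$. Since $\mathcal S_q$ lies in a $q$-dimensional ball of radius $2^q$, the usual volume bound allows $N_{q,j}\le2^{q(q+j+2)}$. The reference $h_{\mathcal C}$ of a cell uses $\mathcal F=\mathcal C$ and the constant penalty
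$$\lambda_{\mathcal C}=\inf_{w\text{ monic}}\ \sup_{b\in\mathcal C}\|wb-1\| .$$

The universal predictor has two stages. First, the $M$ given predictors are mixed with equal weights about the zero reference, giving $u_0$, and about each $h_{\mathcal C}$, giving $u_{\mathcal C}$. Second, these outputs are mixed about $h_*$, with weight $9/10$ on $u_0$ and weight $p_{\mathcal C}=2^{-q-j}/(10N_{q,j})$ on $u_{\mathcal C}$. The result is $\hat x_u$.

**Theorem 1:** Let $\hat x_1,\dots,\hat x_M$ be any $M\ge2$ sequential predictors, such as the RLS predictors of orders $1,\dots,M$. There are constants $C_q=(2q)^{O(q^4)}$, depending only on $q$, such that for every real sequence, every $n$, every $q\ge1$, and every $a\in\mathcal S_q$,
$$\Delta_n\le\epsilon_n(a)^2\,\big[\,8\ln M+C_q\ln\ln(8M)\,\big]. \tag{4}$$
If $\varrho(a)<1$, then also
$$\Delta_n\le\epsilon_n(a)^2\left[\,2\ln M+C_q\ln\frac{\ln(8M)}{1-\varrho(a)}\right]. \tag{5}$$
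Finally, for every real sequence,
$$\Delta_n\le A_n^2\,(2\ln M+12). \tag{6}$$

**Corollary 1:** If a bound $A$ on the sequence is given, then for every $M\ge2$ one predictor satisfies (1), (4), and (5) together.

Thus the guarantee of [1] is retained, while the redundancy stays bounded on every signal for which some $\epsilon_n(a)$ stays bounded. The filter $a$ can be chosen after seeing the data and need not be related to the $M$ predictors.

For the converse, let $\mathcal R(M,\mathcal F)$ be the infimum of the numbers $R$ such that any $M$ sequential predictors can be combined with $\Delta_n\le R\,\epsilon_n(a)^2$ for all $x$, $n$, and $a\in\mathcal F$. Write $\langle\cdot\rangle$ for the mean over the unit circle, and put
$$\Gamma=\exp\big\langle2\ln\max(|1-z|,|1+z|)\big\rangle\approx3.21 .$$
Its square root is the constant that appears in inequalities for factors of polynomials [12].

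**Theorem 2:** Let $M\ge2$.

(a) Let the competitors be the RLS predictors of orders $1,\dots,M$. If a sequential predictor has $\Delta_n\le RA^2$ for all $n$ and all sequences with $|x[t]|\le A$, then $R\ge2\ln M$.

(b) For every $q\ge2$,
$$\max\{8\ln M,\ (\Gamma^{q/2}-1)^2\}\le\mathcal R(M,\mathcal S_q)\le8\ln M+O\big(q^8\,\Gamma^q\ln\ln(8M)\big).$$

By part (a), no bound in terms of $A$ and $M$ alone can improve on Vovk's, even for the predictors of [1]. The leading constants in (5) and (6) are therefore optimal. Part (b) shows that the leading constant in (4) is optimal and that a term exponential in $q$ is unavoidable. It also identifies the base of that exponential when $q$ is known.

The idea behind Theorem 1 is that two filters that have both predicted well cannot disagree much about the next sample. For filters in a small cell, this yields a reference with peak error close to $2\epsilon$, or close to $\epsilon$ in the stable case. The global reference is far less accurate, but it is used only to choose the cell, so its constant never multiplies $\ln M$.

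**Lemma 1:** The mixture $u=h+d$ satisfies, for all $k$ and $n$,
$$l_n(x,u)\le l_n(x,\hat x_k)+2B_n^2\,(\ln(1/p_k)+1).$$

*Proof:* Fix $t$ with $B_{t-1}>0$ and scale so that $B_{t-1}=1$. Let $\mu_k$ be the probabilities proportional to $p_ke^{-\Lambda_k[t-1]/2}$. Since $|f_k|\le1$, (2) gives $|d|\le1$. Consider
$$G(y)=\sum_k\mu_ke^{[(y-d)^2-(y-f_k)^2]/2}=\sum_k\mu_ke^{(y-d)(f_k-d)-(f_k-d)^2/2}.$$
By (2), $G(1)=G(-1)$. If $Y=\pm1$ has mean $d$, Hoeffding's lemma gives $EG(Y)\le1$. Hence $G(\pm1)\le1$, and $G\le1$ on $[-1,1]$ by convexity.

Define $\Phi_t(B)=-2B^2\ln\sum_kp_ke^{-\Lambda_k[t]/2B^2}$. We have just shown that
$$(y[t]-d[t])^2\le\Phi_t(B_{t-1})-\Phi_{t-1}(B_{t-1}).$$
By the power mean inequality, $\Phi_t$ is nondecreasing in $B$. All clipped losses vanish while $B_{t-1}=0$. Summing therefore gives
$$\sum_{t\le n}(y[t]-d[t])^2\le\Lambda_k[n]+2B_n^2\ln(1/p_k).$$
Clipping is a contraction, so $\Lambda_k[n]\le l_n(x,\hat x_k)$. It moves $x[t]-h[t]$ by $\delta=B_t-B_{t-1}$, so
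$$(x[t]-u[t])^2-(y[t]-d[t])^2\le4B_{t-1}\delta+\delta^2\le2(B_t^2-B_{t-1}^2).$$
These terms sum to $2B_n^2$. ∎

**Lemma 2:** For monic $a$, $b$, and $w$ of finite norm,
$$|\hat x_a[t]-\hat x_b[t]|\le\|wb-1\|\,\epsilon_{t-1}(a)+\|wa-1\|\,\epsilon_{t-1}(b). \tag{7}$$
Moreover, suppose that for all $a,b\in\mathcal F$ and all $t$,
$$|\hat x_a[t]-\hat x_b[t]|\le\lambda(a)\epsilon_{t-1}(a)+\lambda(b)\epsilon_{t-1}(b). \tag{8}$$
Then the reference (3) is finite, and $B_n\le(1+\lambda(a))\,\epsilon_n(a)$ for every $a\in\mathcal F$.

*Proof:* Since $(wb)(ax)=(wa)(bx)$,
$$ax-bx=(wa-1)(bx)-(wb-1)(ax).$$
The filters $wa-1$ and $wb-1$ have no constant term, which gives (7). Under (8), the intervals $\hat x_a[t]\pm\lambda(a)\epsilon_{t-1}(a)$ meet pairwise. The infimum $h[t]$ of their right endpoints therefore lies in all of them. Adding $|x[t]-\hat x_a[t]|\le\epsilon_t(a)$ gives the claim. ∎

**Lemma 3:** For $q\ge1$, $0<\gamma\le1$, and $a\in\mathcal S_q$, there is a real monic polynomial $w$ with
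$$\|wa\|\le2+\gamma,\qquad\|w\|\le W(q,\gamma).$$

*Proof:* We first construct a multiple of $(1-z)^q$ with small norm. Let $K=\lceil18/\gamma\rceil$, $n_0=1$, and $n_j=Kj^2$ for $1\le j<q$. Put
$$\beta_j=\prod_{i\ne j}\frac{n_i}{n_i-n_j},\qquad P(z)=1-\sum_{j=0}^{q-1}\beta_jz^{n_j}.$$
Lagrange interpolation gives $f(0)=\sum_j\beta_jf(n_j)$ for every polynomial $f$ of degree less than $q$. Applied to falling factorials, this shows that $(1-z)^q$ divides $P$. We have $0<\beta_0\le(1-2/K)^{-1}\le1+4/K$, and for $j\ge1$,
$$|\beta_j|=\frac1{Kj^2-1}\cdot\frac{2\,((q-1)!)^2}{(q-1-j)!\,(q-1+j)!}\le\frac2{Kj^2-1}.$$
Thus $\|P\|\le2+9/K\le2+\gamma/2$. Division by $1-z$ replaces coefficients by their partial sums, so it multiplies the norm by at most the degree. Hence for $0\le s\le q$, the polynomial $P_s=P/(1-z)^s$ has norm at most $W_0=3(Kq^2)^q$.

Next, set $\delta=\gamma/(q2^qW_0)$. We find $m$ such that every $\rho_i^m$ is within $\delta$ of 0 or 1. Let
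$$N=\lceil4\pi/\delta\rceil^q,\qquad T=\lceil2N/\delta^2\rceil,\qquad\alpha_i=-\ln|\rho_i|\in[0,\infty].$$
For each $i$, at most one integer $l$ puts $\alpha_iT^l$ in the open interval $(\delta/(2N),1/\delta)$. Choose $l\in\{0,\dots,q\}$ for which this happens for no $i$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le\nu\le N$ such that, with $m=\nu T^l$, every nonzero $\rho_i^m$ has argument within $\delta/2$ of zero. If $\alpha_iT^l\ge1/\delta$, then $|\rho_i^m|\le e^{-1/\delta}\le\delta$. Otherwise $1-|\rho_i^m|\le m\alpha_i\le\delta/2$, so $|\rho_i^m-1|\le\delta$.

Let $s$ count the indices of the second kind, and put $a_m(z)=\prod_i(1-\rho_i^mz^m)$. Replacing one factor at a time gives
$$\|a_m-(1-z^m)^s\|\le q2^{q-1}\delta .$$
The quotient $a_m/a$ is a real monic polynomial of norm at most $m^q$. Take $w(z)=P_s(z^m)\,a_m(z)/a(z)$. Then
$$\|wa\|\le\|P\|+W_0\,q2^{q-1}\delta\le2+\gamma,\qquad\|w\|\le W_0\,(NT^q)^q .$$
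Finally, $\ln W_0$ and $\ln(1/\delta)$ are $O(q\ln(2q/\gamma))$, while $\ln N$ and $\ln T$ are $O(q^2\ln(2q/\gamma))$. So $\ln\|w\|=O(q^4\ln(2q/\gamma))$. ∎

*Proof of Theorem 1:* We first check (8) for the global reference. The case $a=b=1$ is trivial, so let $\deg a\le\deg b=q$ with $q\ge1$. Apply Lemma 3 to $b$ with $\gamma=0.1$. Then
$$\|wb-1\|\le1.1\le\lambda(a),\qquad\|wa-1\|\le2^qW(q,0.1)=\lambda(b),$$
and (7) gives (8). Hence, for every $a\in\mathcal S_q$ and $q\ge0$,
$$\max_{t\le n}|x[t]-h_*[t]|\le(1+\lambda_q)\,\epsilon_n(a). \tag{9}$$

Take $a=1$ in (9), and apply Lemma 1 to both stages through $u_0$:
$$\Delta_n\le2A_n^2(\ln M+1)+2(2.1)^2A_n^2\left(\ln\tfrac{10}9+1\right)\le A_n^2(2\ln M+12).$$
This is (6).

Now fix $a\in\mathcal S_q$, a monic $w$ of finite norm, and $\gamma=1/\ln(8M)$. Let $j\ge1$ be the least integer with $2^{1-j}\|w\|\le\gamma$, and let $\mathcal C$ be a cell of type $(q,j)$ containing $a$. By (7), the cell satisfies (8) with penalty $\lambda_{\mathcal C}$. Its diameter gives $1+\lambda_{\mathcal C}\le\|wa\|+\gamma$. Applying Lemmas 1 and 2 to both stages through $u_{\mathcal C}$,
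$$\Delta_n\le2\epsilon_n(a)^2\Big[(\|wa\|+\gamma)^2(\ln M+1)+(1+\lambda_q)^2\big(\ln(1/p_{\mathcal C})+1\big)\Big], \tag{10}$$
where $\ln(1/p_{\mathcal C})=O(q(q+j))$.

For (4), take $w$ from Lemma 3. The first term in brackets is at most $(2+2\gamma)^2(\ln M+1)=4\ln M+O(1)$, and $j=O(q^5\ln\ln(8M))$.

For (5), take $w=1/a$, so that $\|wa\|=1$ and $\|w\|\le(1-\varrho)^{-q}$. The first term is then $\ln M+O(1)$, and $j=O\big(q\ln[\ln(8M)/(1-\varrho)]\big)$. ∎

The proof also works with unequal first-stage weights $p_k\le1/2$, with $M$ replaced by $1/p_k$ in the comparison with $\hat x_k$. No largest model order is then needed.

*Proof of Corollary 1:* For $M\ge8$, (6) implies (1). For $M\le7$, let $B_t$ be the peak error of $h_*$, and let $\tau$ be the first time that $B_\tau>A/10$. Through time $\tau$, mix the $M$ predictors about $h_*$ and clip the output to $[-A,A]$. After time $\tau$, run Vovk's algorithm afresh.

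The excess loss over any $\hat x_k$ is at most $0.06A^2$ before $\tau$, at most $4A^2$ at $\tau$, and at most $2A^2\ln M$ afterward. Since $4.06<6\ln2$, (1) follows. If $n<\tau$, Lemma 1 gives $\Delta_n\le6B_n^2$. If $n\ge\tau$, then $A<10B_n$, and (1) gives $\Delta_n\le1600B_n^2$. With (9), this proves (4) and (5) after enlarging $C_q$ by an absolute factor. ∎

For the lower bounds, we use random sequences of the following kind. At each time, the past determines a value $m[t]$ and whether $t$ is a *branching time*. At a branching time, $x[t]=m[t]+D\xi$, where $D>0$ is fixed and $\xi$ is a fresh fair sign. At other times, $x[t]=m[t]$.

**Lemma 4:** Let $n$ be the $N$th branching time, assumed finite on every path, and put
$$Q(\hat x)=\exp\frac{ND^2-l_n(x,\hat x)}{2D^2}.$$
If some sequential predictor has $\Delta_n\le R$ on every path, then $E\max_kQ(\hat x_k)\le e^{R/2D^2}$.

*Proof:* Let $g=(\hat x_u[t]-m[t])/D$. A branching time contributes the factor $e^{\xi g-g^2/2}$ to $Q(\hat x_u)$, and any other time contributes $e^{-g^2/2}$. Each factor has conditional mean at most one, and there are finitely many paths, so $EQ(\hat x_u)\le1$. By hypothesis, $\max_kQ(\hat x_k)\le e^{R/2D^2}Q(\hat x_u)$. ∎

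We use the lemma in a limiting form. Suppose the vector $(Q(\hat x_k))_k$ converges in distribution to $(\varphi_k(Z)/\varphi(Z))_k$, where $Z$ has the standard normal density $\varphi$ on $\mathbb R^M$ and each $\varphi_k$ is a density. Fatou's lemma then gives
$$R\ge2D^2\ln\int\max_k\varphi_k . \tag{11}$$

*Proof of Theorem 2(a):* Scale so that $A=1$, and take $D=1$ and $m[t]=0$. The sequence begins with $N_0$ random signs, each followed by $M$ zeros. It continues with $N_1=KN_0$ consecutive random signs, where $K$ is a fixed positive integer.

During the first part, all products at lags $1,\dots,M$ vanish, so every RLS predictor outputs zero. At its end, the Gram matrix of every order is $N_0I$.

Fix an order $k$. At step $i$ of the second part, let $\mathbf x_i$ be the regressor and $e_i$ the RLS prediction error. Let $V_i$ and $S_i$ be the Gram matrix and the cross-correlation vector after that step, and put $g_i=\mathbf x_i^TV_i^{-1}\mathbf x_i$. The least squares residual increases by $(1-g_i)e_i^2$ at step $i$, and $1-g_i=\det V_{i-1}/\det V_i$. Therefore
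$$2\ln Q(\hat x_k)=S_{N_1}^TV_{N_1}^{-1}S_{N_1}-\sum_ig_ie_i^2 .$$

Let $N_0\to\infty$. Then $V_{N_1}/N_0\to(1+K)I$ in probability. By the martingale central limit theorem, $S_{N_1}/\sqrt{N_1}$ tends in distribution to $(Z_1,\dots,Z_k)$, jointly in $k$. Every prediction has magnitude at most $\sqrt k\max_i|S_i|/N_0$, which tends to zero in probability by Doob's inequality. So $\max_i|e_i^2-1|\to0$ in probability. Since $g_i\le k/N_0$, the determinant identity gives $\sum_ig_i\to k\ln(1+K)$. Thus
$$Q(\hat x_k)\to\prod_{j\le k}(1+K)^{-1/2}\exp\frac{KZ_j^2}{2(1+K)} .$$

The limit is $\varphi_k(Z)/\varphi(Z)$, where $\varphi_k$ is the centered normal density with variance $1+K$ in the first $k$ coordinates and 1 in the rest. As $K\to\infty$, $\varphi_k$ concentrates on the set where exactly the first $k$ coordinates exceed $K^{1/4}$ in magnitude. These sets are disjoint, so $\int\max_k\varphi_k\to M$, and (11) gives $R\ge2\ln M$. ∎

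*Proof of Theorem 2(b):* We prove the two lower bounds and then the upper bound.

*The term $8\ln M$.* Suppose a process of the above kind branches infinitely often on every path, and that each finite path has $\epsilon_n(a)\le1$ for some $a\in\mathcal F$. We claim that
$$\mathcal R(M,\mathcal F)\ge2D^2\ln M. \tag{12}$$
Take $N=MN'$. Let $\hat x_k[t]=m[t]+D\sigma/\sqrt{N'}$ at the branching times whose number is congruent to $k$ modulo $M$, and $\hat x_k[t]=m[t]$ otherwise. As $N'\to\infty$, $Q(\hat x_k)\to e^{\sigma Z_k-\sigma^2/2}$ jointly in distribution. So $\varphi_k$ is $\varphi$ shifted by $\sigma$ in coordinate $k$, and letting $\sigma\to\infty$ in (11) proves (12).

We now construct such a process with $D=2-2\gamma$, for any $0<\gamma<1/2$. The filters $a_\theta=1-\theta z+z^2$ with $|\theta|\le1$ lie in $\mathcal S_2\subseteq\mathcal S_q$. We maintain an interval $[\theta_0-r,\theta_0+r]$ with $r>0$, initially $[-1,1]$, on which $\epsilon_{t-1}(a_\theta)\le1$. Put $v=\theta_0x[t-1]-x[t-2]$, so that
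$$(a_\theta x)[t]=x[t]-v-(\theta-\theta_0)x[t-1].$$

If $r|x[t-1]|<1-\gamma$, set $x[t]=v\pm\gamma$, which preserves the interval. The quantity $x[t]^2-\theta_0x[t]x[t-1]+x[t-1]^2$ then changes by $\gamma^2\pm\gamma(2v-\theta_0x[t-1])$. We choose the sign deterministically so that it increases by at least $\gamma^2$. This case cannot persist forever, because the signal would then be unbounded.

If $r|x[t-1]|\ge1-\gamma$, branch with $x[t]=v+D\xi$. Keep the subinterval on which $\xi(\theta-\theta_0)x[t-1]\in[1-2\gamma,1-\gamma]$. It has positive length, and $|(a_\theta x)[t]|\le1$ on it. Letting $\gamma\to0$ in (12) gives $8\ln M$.

*The exponential term.* Let $R$ be achievable for $\mathcal S_q$, and take $a=(1-z)^q$ and $b=(1+z)^q$. Given any $x[1],\dots,x[t-1]$, use predictors that are exact on these samples, of which one then outputs $\hat x_a[t]$ and the others output $\hat x_b[t]$. The continuation $x[t]=\hat x_a[t]$ forces $|\hat x_u[t]-\hat x_a[t]|\le\sqrt R\,\epsilon_{t-1}(a)$, and likewise for $b$. Hence
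$$|((b-a)x)[t]|\le\sqrt R\,\big(\epsilon_{t-1}(a)+\epsilon_{t-1}(b)\big).$$

Shift time so that $t=0$. For finitely supported pasts $x$, the pairs $(ax,bx)$ restricted to negative times form a subspace of $c_0\times c_0$, which we norm by the sum of the two supremum norms. On this subspace, $((b-a)x)[0]$ is a linear functional of norm at most $\sqrt R$. By the Hahn–Banach theorem, there are series $f$ and $g$ without constant terms such that
$$b-a=fa-gb,\qquad\|f\|,\|g\|\le\sqrt R .$$
The function $w=(1+f)/b=(1+g)/a$ is analytic in the unit disk and continuous on its closure. It satisfies $w(0)=1$ and $|w|\max(|a|,|b|)\le1+\sqrt R$. Jensen's formula gives $\langle\ln|w|\rangle\ge0$, so $1+\sqrt R\ge\Gamma^{q/2}$.

*The upper bound.* Let $a,b\in\mathcal S_q$, and put $\psi(z)=\max\{0,\ln(|1-z|/\sqrt2)\}$. For any $\rho$ and $\rho'$,
$$\ln\max(|1-\rho z|,|1-\rho'z|)\le\ln\sqrt2+\psi(\rho z)+\psi(\rho'z).$$
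Equality holds on the unit circle for $\rho=1$ and $\rho'=-1$, since $|1-z|^2+|1+z|^2=4$ there. Because $\psi$ is subharmonic, $\langle\psi(\rho z)\rangle$ is a nondecreasing function of $|\rho|$. Pairing the factors of $a$ and $b$ therefore gives $\langle\ln\max(|a|,|b|)\rangle\le\frac q2\ln\Gamma$.

By the Fejér–Riesz theorem, $|a|^2+|b|^2=|F|^2$ on the circle for a real polynomial $F$ of degree at most $q$ with no zeros in the open disk. Then $|F(0)|=\exp\langle\ln|F|\rangle\le\sqrt2\,\Gamma^{q/2}$. Take $w=F(0)/F$. After cancellation of common factors, $wa$ and $wb$ are rational of degree at most $q$, have no poles in the closed disk, and are bounded by $|F(0)|$ on the circle.

Boyd and Doyle [13] proved that every such rational function $f$ satisfies $\|f\|\le(2q+1)\max_{|z|=1}|f(z)|$. The proof of (7) requires only $wa$ and $wb$ to have finite norm, since each convolution is a finite sum. So $\mathcal S_q$ satisfies (8) with the constant penalty $\sqrt2(2q+1)\Gamma^{q/2}$. Use the corresponding reference in place of $h_*$. This penalty then replaces $\lambda_q$ in (10), which gives the stated bound. ∎

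## IV. ALGORITHMIC ISSUES

The predictor of Theorem 1 mixes infinitely many components, and we do not propose it as a practical algorithm. A much simpler one is available if we fix an order $q$ and a coefficient bound $L\ge0$. Let $\mathcal B_{q,L}$ be the set of monic polynomials of degree at most $q$ with $\|a-1\|\le L$. No stability condition is imposed. At each time, the algorithm takes three steps.

1. Obtain the $M$ RLS predictions from a lattice filter, as in [1].
2. Compute the reference
$$h[t]=\min_{a\in\mathcal B_{q,L}}\Big\{\hat x_a[t]+L\max_{1\le j\le q}|(ax)[t-j]|\Big\}. \tag{13}$$
3. Output $h[t]+d[t]$, using (2) with equal weights.

Steps 1 and 3 cost $O(M)$ operations. Step 2 is a linear program with $O(q)$ variables and constraints, and it reads only the last $2q$ samples.

**Theorem 3:** For every real sequence, every $n$, and every $a\in\mathcal B_{q,L}$, this algorithm satisfies
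$$\Delta_n\le2(1+L)^2\,\epsilon_n(a)^2\,(\ln M+1). \tag{14}$$
The same holds with any $M$ predictors in step 1. Conversely, for $L>1$, $q\ge1$, and $M\ge2$,
$$\mathcal R(M,\mathcal B_{q,L})\ge2(1+L)^2\ln M .$$

*Proof:* With $w=1$, the proof of (7) involves only the last $q$ errors of each filter. The interval argument of Lemma 2 therefore applies to (13) and gives $B_n\le(1+L)\epsilon_n(a)$. Lemma 1 gives (14).

For the converse, fix $0<\gamma<\min(1,L-1)$ and put $D=1+L-\gamma$. Start with $x[1]=1$. Maintain an interval $[\rho_0-r,\rho_0+r]\subset(L-\gamma,L)$ with $r>0$ on which the filters $1-\rho z$ have peak error at most one.

Continue the sequence by $x[s]=\rho_0x[s-1]$ for at least one step, until $r|x[t-1]|\ge\rho_0$ and $\rho_0|x[t-1]|>D$. Shrink $r$ to $\rho_0/|x[t-1]|$. On the shrunken interval, the errors during this run are at most $r|x[t-2]|=1$.

Now branch with $x[t]=\rho_0x[t-1]+D\xi$, which is nonzero. Keep the subinterval on which $\xi(\rho-\rho_0)x[t-1]\in[L-\gamma,\rho_0]$. It has positive length, and the new error on it is at most one. Repeating this gives a process to which (12) applies. Let $\gamma\to0$. ∎

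## V. EXAMPLES

The first example shows that the earlier algorithms do incur a redundancy of order $A^2$ on a highly predictable signal. Let $A$ be a large integer, let $n=2A$, and take the growing tone
$$x[2j-1]=(-1)^{j-1}j,\qquad x[2j]=0,\qquad1\le j\le A .$$
Here $A_n=A$ and $\epsilon_n(1+z^2)=1$. Take $M=2$. The first-order RLS predictor always outputs zero. The second-order predictor is exact at even times. Its errors at odd times have magnitudes $1$, $2$, and then $j/(2j-3)$ for $j\ge3$, so its loss is at most $4A$.

For $j\le A^{2/3}$, the first-order predictor has accumulated loss at most $A^2/3$ before time $2j-1$. Both the algorithm of [1] and Vovk's algorithm, tuned to the amplitude $A$, therefore still give it weight above $0.45$. The predictions in this range are $o(A)$, so Vovk's output differs from the weighted average by $o(j)$. Each algorithm thus errs by at least $(0.45-o(1))j-2$ at time $2j-1$. Summing the squares gives $\Delta_n\ge A^2/20$ for large $A$. In contrast, (14) with $q=2$ and $L=1$ gives $\Delta_n<14$ for every $A$.

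The second example shows why Theorem 1 needs a restriction on the filter. Let $x[s]=4^{s-1}$ for $s<t$. Take two predictors that are exact on these samples and then output $4^{t-1}$ and $0$. If $x[t]=4^{t-1}$, then $\epsilon_t(1-4z)=1$, so a bounded redundancy for this filter requires $\hat x_u[t]\ge4^{t-1}-O(1)$. If instead $x[t]=0$, that prediction gives $\Delta_t\ge(16-o(1))A_t^2$, which violates (6). Hence (4) cannot be extended to all explosive models while (6) is retained.

## VI. CONCLUDING REMARKS

The cost of an unknown model order is governed by the peak prediction error, and it can stay bounded on signals whose amplitude does not. To leading order, the cost is $2\epsilon^2\ln M$ for stable models, $8\epsilon^2\ln M$ for marginally stable models, and $2(1+L)^2\epsilon^2\ln M$ when only a coefficient bound $L>1$ is imposed. We have not treated the cost of learning the coefficients at a fixed order. Since the component predictors are arbitrary, any bound on that cost can be added to ours.

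Three questions remain open. The constant 8 is proved optimal for general predictors, and for the RLS family we know only that the constant lies between 2 and 8. We do not know whether the term in $\ln\ln M$ is necessary. Finally, when $q$ is unknown, our bound on $C_q$ is far larger than the $\Gamma^q$ rate of Theorem 2.
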